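# Entrywise Deformation of the Singular Values of a Matrix Sum, with Guarantees for Recovery of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for Schatten-$p$ minimization compare the singular values of $X$, $W$ and $X+W$ index by index. We ask how these three spectra can be changed, independently at each index, while remaining the spectra of two matrices and their sum. We prove that the values at an index may be capped at any height below their maximum, and that those under the cap may then be raised toward it, as long as the spectra stay sorted. This holds for any number of summands, for complex matrices and for real nonsquare ones. In particular, by rotating $W$, each $\sigma_i(X+W)$ can be moved independently toward $\max(\sigma_i(X),\sigma_i(W))$, and no other function can replace the maximum. The proof rests on a sign rule for the facets of the singular Horn cone. As an application, we extend the concave Mirsky inequality and the resulting null space condition to penalties that vary with the index.

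## 1. Introduction

A standard way to estimate a low-rank $n_1\times n_2$ matrix from linear measurements $b=\mathcal A(X_0)$ is to solve

$$\min_X\ \sum_i f(\sigma_i(X))\quad\text{subject to}\quad \mathcal A(X)=b. \tag{1}$$

The choice $f(t)=t$ is nuclear norm minimization [1], and $f(t)=t^p$ with $0<p<1$ is Schatten-$p$ minimization. Every competitor of $X_0$ has the form $X_0+W$ with $\mathcal A(W)=0$. The analysis of (1) therefore depends on how $\sigma(X_0)$, $\sigma(W)$ and $\sigma(X_0+W)$ constrain one another.

Following Oymak et al. [2], Malek-Mohammadi, Babaie-Zadeh and Skoglund [3] derive the sharp null space condition for Schatten-$p$ minimization from the inequality

$$\Phi\big(f(\sigma(A))-f(\sigma(B))\big)\le \Phi\big(f(\sigma(A-B))\big). \tag{2}$$

Here $\Phi$ is a symmetric gauge function, and $f\ge0$ is concave with $f(0)=0$. The first proof of (2), in [4], had a gap. Yue and So [5] proved the case $\Phi=\|\cdot\|_1$, and Audenaert [6] proved the general case; see also [7]. Horn's inequalities have similar concave versions [4, 8]. These results all apply one function at every index.

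Other entrywise operations need care. Lemma 4 of [3] aligns $X_0$ with $-W$, which replaces $\sigma(X_0+W)$ by the values $|\sigma_i(X_0)-\sigma_i(W)|$. It asserts that the inequality $\|X_0+W\|_p\le\|X_0\|_p$ survives, but this fails for $p<1$. If $X_0$ and $X_0+W$ are rank-one projections at an angle with sine $s\in(0,1)$, then $\sigma(W)=(s,s)$, and alignment raises $\|X_0+W\|_p^p$ from $1$ to $(1-s)^p+s^p$.

This leads to our question. *Which changes, chosen independently at each index, always keep the three spectra compatible?*

The compatible spectra form a polyhedral cone, the singular Horn cone [9–11]. For three matrices, Gao, Orelowitz, Ressayre and Yong [12] list its facets in terms of Littlewood–Richardson coefficients, building on work of Belkale, Kumar and Ressayre. Their proof also implies that the cone is preserved by rank truncation. To our knowledge, the question above has not been considered.

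We answer it by showing that, in a tight facet inequality, minus signs occur only on entries that are largest at their index, and plus signs never do. This places a family of boxes inside the cone. It also extends (2), and every other universally valid relation among the three spectra, to index-dependent functions such as $\min(t,\kappa_i)^p$. We show that such maps cannot be built from single concave functions and rank truncations.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations:* Let $n=\min(n_1,n_2)$ and $C_n=\{a\in\mathbb R^n:a_1\ge\dots\ge a_n\ge0\}$. The vector of singular values of $A$ is $\sigma(A)\in C_n$. Vector inequalities, the minimum $\wedge$ and the maximum $\vee$ are entrywise. Fix $N\ge3$, and define

$$\Sigma_n=\Big\{(\sigma(A_1),\dots,\sigma(A_N)):\ A_k\in\mathbb C^{n\times n},\ \sum_kA_k=0\Big\}.$$

We say that such matrices *realize* the array. For $x=(x_1,\dots,x_N)\in C_n^N$, *level* $i$ is the list $x_{1,i},\dots,x_{N,i}$, and $\bar x=x_1\vee\dots\vee x_N$ is the vector of level maxima. An array is *regular* if every $x_k$ is positive and strictly decreasing. A facet is *regular* if it contains a regular array. Finally,

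$$\widetilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.$$

## 2. Main Results

In this section, matrices are complex of any size, or real with $n_1\ne n_2$. All these settings give the same set $\Sigma_n$ (Lemma 1). In the real case, "unitary" means orthogonal. Real square matrices are covered after appending a zero column, so the inequalities and recovery conditions below hold for them as stated. The existence statements need the extra column, as real scalars show.

### 2.1. An entrywise deformation rule

**Theorem 1.** *Let $x\in\Sigma_n$ and $0\le\kappa\le\bar x$. Then $\Sigma_n$ contains every $y\in C_n^N$ that satisfies*

$$x_k\wedge\kappa\le y_k\le\kappa,\qquad k=1,\dots,N. \tag{3}$$

The choices at different indices are linked only by the requirement that each $y_k$ be sorted. Keeping two of three spectra fixed gives the following statement.

**Corollary 1.** *Let $X,W$ be $n_1\times n_2$ matrices, and let $\gamma\in C_n$. Suppose that each $\gamma_i$ lies in the closed interval with endpoints*

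$$\sigma_i(X+W)\quad\text{and}\quad\max\big(\sigma_i(X),\sigma_i(W)\big).$$

*Then $\sigma(X+UWV)=\gamma$ for some unitary matrices $U,V$.*

Convexity gives only the segment from $\sigma(X+W)$ to $\sigma(X)\vee\sigma(W)$. Corollary 1 gives every sorted point of the box with these opposite corners. The second corner cannot be changed.

**Proposition 1.** *Suppose that Corollary 1 holds for complex $2\times2$ matrices with a function $\phi$ in place of $\max$. Then $\phi(a,b)=\max(a,b)$ for all $a,b>0$.*

Theorem 1 comes from the following description of the facets.

**Theorem 2.** *Let $\ell\ge0$ define a regular facet of $\Sigma_n$. Then there are an integer $r\geq1$, indices $i(k,1)<\dots<i(k,r)$ for each $k$, and a map $\nu:\{1,\dots,r\}\to\{1,\dots,N\}$ such that, up to a positive factor,*

$$\ell(x)=\sum_{s=1}^r\Big(\sum_{k\ne\nu(s)}x_{k,i(k,s)}-x_{\nu(s),i(\nu(s),s)}\Big). \tag{4}$$

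*Moreover, whenever $k\ne\nu(s)$:*

*(a) $i(k,s)\le i(\nu(s),s)$;*

*(b) $x_{k,i(k,s)}<x_{\nu(s),i(\nu(s),s)}$ at every regular point $x$ of the facet.*

For $N=3$, it is known that the nonzero coefficients are $\pm1$, with $r$ of them in each spectrum and $r$ minus signs in total [12, Theorem 1.2]. Theorem 2 adds the placement of exactly one minus sign in each bracket and the two order relations.

Write $l=\nu(s)$, $i=i(k,s)$ and $j=i(l,s)$. Then (a) and (b) give

$$x_{k,j}\le x_{k,i}<x_{l,j}\le x_{l,i}.$$

This chain proves the form of the theorem that we will use.

> **Sign rule.** At a regular point of a facet, an entry with a negative coefficient is the strict maximum of its level. An entry with a positive coefficient is strictly below the maximum of its level.

### 2.2. Conditions for index-dependent penalties

The following functions are modeled on the sorted penalties of sparse regression [13].

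**Definition 1.** A family $F=(f_1,\dots,f_n)$ is *sorted concave* if $f_i(t)=\int_0^tw_i(u)\,du<\infty$, where $w_i(u)\ge0$ is nonincreasing in both $i$ and $u$. We write $F(a)=(f_i(a_i))_{i}$ and $\Psi_F(X)=\sum_if_i(\sigma_i(X))$.

For $\kappa_1\ge\dots\ge\kappa_n>0$ and $0<p\le1$, two examples are

$$f_i(t)=\min(t,\kappa_i)^p,\qquad f_i(t)=\kappa_i\log(1+t/\kappa_i). \tag{5}$$

**Theorem 3.** *If $F$ is sorted concave and $x\in\Sigma_n$, then $(F(x_1),\dots,F(x_N))\in\Sigma_n$. In particular, let $a=F(\sigma(X))$, $b=F(\sigma(W))$ and $c=F(\sigma(X+W))$. Then, for every symmetric gauge function $\Phi$,*

$$\Phi(a-b)\le\Phi(c), \tag{6}$$

*and*

$$\sum_i|c_i-\max(a_i,b_i)|\le\sum_i\min(a_i,b_i). \tag{7}$$

The dependence on the index cannot be obtained by combining simpler operations.

**Proposition 2.** *Start from the rank truncations and from the maps that apply one concave function $h\ge0$, with $h(0)=0$, at all indices. Let $(f_1,\dots,f_n)$ be obtained from these by sums, compositions and pointwise limits. Then $(f_i(t)-f_{i+1}(t))/t$ is nonincreasing in $t>0$.*

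Both families in (5) violate this conclusion when $\kappa_i>\kappa_{i+1}$, since the quotient tends to zero at the origin and is positive later.

Inequality (6) extends the sufficient null space condition of [3, Lemma 1].

**Corollary 2.** *Let $F$ be sorted concave. Suppose that every nonzero $W\in\ker\mathcal A$ satisfies*

$$\sum_{i\le r}f_i(\sigma_i(W))<\sum_{i>r}f_i(\sigma_i(W)). \tag{8}$$

*Then every $X_0$ of rank at most $r$ is the unique minimizer of $\Psi_F$ subject to $\mathcal A(X)=\mathcal A(X_0)$.*

*If the left side of (8) is always at most $\theta$ times the right side, with $0\le\theta<1$, then for arbitrary $X_0$ every minimizer $\widehat X$ satisfies*

$$\Psi_F(\widehat X-X_0)\le\frac{2(1+\theta)}{1-\theta}\sum_{i>r}f_i(\sigma_i(X_0)).$$

We do not claim that (8) is necessary for general $F$.

## 3. Proofs of results

### 3.1. Preliminaries

Beyond standard matrix analysis, we use one external result.

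**Lemma 1** ([10, Theorems 1.1–1.3]). *The set $\Sigma_n$ is a closed convex polyhedral cone. The same set is obtained from complex $n_1\times n_2$ matrices, or from real ones with $n_1\ne n_2$, whenever $\min(n_1,n_2)=n$.*

The cited theorems concern closed $N$-gons in the tangent space of a symmetric space of noncompact type. They state that the vector-valued side lengths form a polyhedral cone that depends only on the Weyl group. For $SU(n_1,n_2)$, and for $SO_0(n_1,n_2)$ with $n_1\ne n_2$, the tangent space is the matrix space, the length is $\sigma$, and the Weyl group consists of all signed permutations.

We may therefore work with complex square matrices. Nonnegative numbers whose maximum is at most half their sum are the side lengths of a planar polygon. Using diagonal matrices, we obtain

$$x\in C_n^N,\quad 2\bar x_i\le\sum_kx_{k,i}\ \text{ for all }i\quad\Longrightarrow\quad x\in\Sigma_n. \tag{9}$$

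In particular, the array $e$ with $e_{k,i}=n+1-i$ is an interior point of $\Sigma_n$.

We do not claim the next inequality as new, but include a direct proof.

**Lemma 2.** *Every $x\in\Sigma_n$ satisfies $2\sum_i\bar x_i\le\sum_{k,i}x_{k,i}$.*

*Proof.* Realize $x$ by matrices with singular value decompositions $A_k=\sum_ix_{k,i}u_{k,i}v_{k,i}^*$. Put

$$q_{k,i}=\tfrac1{\sqrt2}(u_{k,i},v_{k,i}),\qquad B_k=\sum_ix_{k,i}q_{k,i}q_{k,i}^*,\qquad J=\operatorname{diag}(I,-I).$$

Then $\widetilde A_k=B_k-JB_kJ$, and $q_{k,i}\perp Jq_{k,j}$ for all $i,j$.

Choose $\tau(i)$ with $x_{\tau(i),i}=\bar x_i$. For $i=1,\dots,n$, pick a unit vector $w_i\in\operatorname{span}(q_{\tau(i),1},\dots,q_{\tau(i),i})$ subject to the following conditions for $j<i$:

- $w_i\perp w_j$ if $\tau(j)=\tau(i)$;
- $w_i\perp Jw_j$ otherwise.

This is possible because there are $i-1$ linear conditions on a space of dimension $i$.

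The span $S$ of these vectors satisfies $S\perp JS$. Its orthogonal projection $\Pi$ therefore obeys $\Pi+J\Pi J\preceq I$. The vectors $w_i$ with $\tau(i)=k$ are orthonormal, so

$$\operatorname{tr}(\Pi\widetilde A_k)\ge2\operatorname{tr}(\Pi B_k)-\operatorname{tr}B_k\ge2\sum_{i:\tau(i)=k}x_{k,i}-\sum_ix_{k,i}.$$

Summing over $k$ makes the left side zero. ∎

The splitting of matrices at a tight inequality is an idea that goes back to Horn [14]. We need the following form.

**Lemma 3.** *Let $\ell(x)=\sum_{k,i}\ell_{k,i}x_{k,i}$ be nonnegative on $\Sigma_n$ and vanish at a regular $x\in\Sigma_n$. For any realization $A_k=\sum_ix_{k,i}u_{k,i}v_{k,i}^*$, the matrix*

$$H_\ell=\sum_i\ell_{k,i}u_{k,i}v_{k,i}^*$$

*does not depend on $k$.*

*The realization can be chosen with $H_\ell\succeq0$. Then every $A_k$ is block diagonal with respect to the eigenspaces of $H_\ell$. Its block for an eigenvalue $h>0$ is Hermitian, with eigenvalues $\operatorname{sgn}(\ell_{k,i})x_{k,i}$ for those $i$ with $|\ell_{k,i}|=h$.*

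*Proof.* A simple positive singular value is smooth, with derivative $\operatorname{Re}(u^*\Delta v)$ in the direction $\Delta$. Replace $A_k,A_l$ by $A_k+t\Delta,\ A_l-t\Delta$. The value of $\ell$ is minimal at $t=0$ for every $\Delta$, which proves the first claim.

Multiplying all $A_k$ on the left by one unitary makes $H_\ell\succeq0$. Up to signs, the formula for $H_\ell$ is a singular value decomposition. Hence, if $\ell_{k,i}\ne0$, then $v_{k,i}=\operatorname{sgn}(\ell_{k,i})u_{k,i}$ is an eigenvector of $H_\ell$ with eigenvalue $|\ell_{k,i}|$. If $\ell_{k,i}=0$, both vectors lie in $\ker H_\ell$. ∎

**Definition 2.** For $\varepsilon\in\{\pm1\}^{N\times r}$, let $\ell_\varepsilon(z)=\sum_{k,s}\varepsilon_{k,s}z_{k,s}$. We call $(\varepsilon,\xi)$ a *tight pair of order $r$* if $\xi\in\Sigma_r$ is regular, $\ell_\varepsilon(\xi)=0$, and $\ell_\varepsilon\ge0$ on $\Sigma_r$.

**Lemma 4.** *In the setting of Lemma 3, suppose that $A_k=E_k\oplus R_k$ for all $k$, with $E_k$ Hermitian of order $r$. Write the eigenvalues of $E_k$ as $\varepsilon_{k,s}\xi_{k,s}$, where $\xi_k=\sigma(E_k)$. If the coefficient of $\ell$ at the entry $\xi_{k,s}$ of $x$ is always $\varepsilon_{k,s}$, then $(\varepsilon,\xi)$ is a tight pair.*

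*Proof.* The array $\xi$ is regular, and $\ell_\varepsilon(\xi)=\sum_k\operatorname{tr}E_k=0$. The singular values of the $R_k$ thus also contribute zero to $\ell(x)$.

Take $z\in\Sigma_r$ close to $\xi$, and replace the $E_k$ by a realization of $z$. By regularity, the singular values of the two blocks interleave as before. The new value of $\ell$ is therefore $\ell_\varepsilon(z)$, so $\ell_\varepsilon(z)\ge0$. Convexity extends this inequality to all of $\Sigma_r$. ∎

**Lemma 5.** *In a tight pair $(\varepsilon,\xi)$, every level has exactly one minus sign. That sign is on the strict maximum of the level of $\xi$.*

*Proof.* We first show that the second assertion follows from the first. If each level has one minus sign, then Lemma 2 gives

$$0=\ell_\varepsilon(\xi)\ge\sum_{k,s}\xi_{k,s}-2\sum_s\bar\xi_s\ge0.$$

So each minus sign is on a level maximum.

Suppose that a minus entry $\xi_{k,s}$ equals $\xi_{l,s}$ with $l\ne k$. Exchanging their signs gives a pattern $\varepsilon'$, and $(\varepsilon',\xi)$ is tight by Lemma 2. Apply Lemma 3 to both functionals, using one realization. An index different from $k$ and $l$ gives $H_{\ell_\varepsilon}=H_{\ell_{\varepsilon'}}$. The index $k$ shows that these matrices differ by $2u_{k,s}v_{k,s}^*$, a contradiction.

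We prove the first assertion by induction on $r$. It suffices to show that

$$\text{levels }1,\dots,j\text{ contain at least }j\text{ minus signs, for every }j\le r. \tag{10}$$

Indeed, given (10), the first level $j$ without exactly one minus sign would have at least two. Define an array $z$ as follows.

- At a level $s<j$, the minus entry is $(N-1)N^{j-s}$ and the others are $N^{j-s}$.
- At level $j$, two of the minus entries are $1$.
- All remaining entries are $0$.

Then $z\in\Sigma_r$ by (9), but $\ell_\varepsilon(z)=-2$.

For $r=1$, (10) holds because $\xi$ is positive and $\ell_\varepsilon(\xi)=0$. Let $r\ge2$.

*Step 1: finding a second tight inequality.* Let $O$ be the convex set of regular arrays on which $\ell_\varepsilon$ vanishes. We claim that some $\xi'\in O\cap\Sigma_r$ lies on a facet whose functional $\ell'$ is not proportional to $\ell_\varepsilon$.

Otherwise, $O\cap\Sigma_r$ is nonempty, open and closed in $O$. Then $O\subset\Sigma_r$, and taking closures gives

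$$C_r^N\cap\ker\ell_\varepsilon\subset\Sigma_r. \tag{11}$$

Let $\omega_{k,j}$ be the array with ones at $(k,1),\dots,(k,j)$ and zeros elsewhere. It is not in $\Sigma_r$, so $\ell_\varepsilon(\omega_{k,j})\ne0$. Both signs occur, because $\xi$ is a positive combination of these arrays.

If $\ell_\varepsilon(\omega_{k,j})>0>\ell_\varepsilon(\omega_{l,j'})$, then (11) puts a positive combination of the two arrays in $\Sigma_r$. A zero sum cannot have exactly one nonzero term, and two opposite matrices have equal rank. Hence every such pair satisfies $k\ne l$ and $j=j'$.

Fix one such pair and take $j''\ne j$. If $\ell_\varepsilon(\omega_{k,j''})$ is negative, pairing it with $\omega_{k,j}$ violates the first condition. If it is positive, pairing it with $\omega_{l,j'}$ violates the second. This proves the claim.

*Step 2: splitting.* By Lemma 3, $\xi'$ is realized by Hermitian matrices $E_k=\sum_s\varepsilon_{k,s}\xi'_{k,s}v_{k,s}v_{k,s}^*$. The same lemma shows that

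$$H_{\ell'}=\sum_s\ell'_{k,s}\varepsilon_{k,s}v_{k,s}v_{k,s}^*$$

is independent of $k$. This matrix is Hermitian and commutes with every $E_k$. It is not scalar, since $\ell'$ is not proportional to $\ell_\varepsilon$. So the $E_k$ split simultaneously into two smaller blocks, and each block gives a tight pair by Lemma 4.

By induction, within each block every entry is at most the minus entry of its level. Adding the counts for the two blocks gives, for all $k$ and $t>0$,

$$\#\{s:\xi'_{k,s}\ge t\}\le\#\{(l,s):\varepsilon_{l,s}=-1,\ \xi'_{l,s}\ge t\}.$$

Let $t$ be the maximum of level $j$ of $\xi'$, and let $k$ attain it. The left side equals $j$. By regularity, all entries counted on the right lie in levels $1,\dots,j$. This proves (10). ∎

### 3.2. Proofs

**Proof of Theorem 2.**

*Step 1: the form (4) and assertion (b).* For each nonzero value $h$ among the $|\ell_{k,i}|$, put

$$\ell^h(x)=\sum_{|\ell_{k,i}|=h}\operatorname{sgn}(\ell_{k,i})\,x_{k,i}.$$

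Taking traces of the blocks in Lemma 3 shows that $\ell^h$ vanishes at every regular point of the facet. These points span $\ker\ell$, so $\ell^h$ is proportional to $\ell$. Thus only one value $h$ occurs, and we normalize it to $1$.

Fix any regular point $x$ of the facet. Lemma 3 gives a realization $A_k=E_k\oplus R_k$, where $E_k$ is Hermitian of order $r=\operatorname{rank}H_\ell$. Let $i(k,1)<\dots<i(k,r)$ be the indices of the nonzero coefficients in spectrum $k$. Put

$$\varepsilon_{k,s}=\ell_{k,i(k,s)},\qquad \xi_{k,s}=x_{k,i(k,s)},\qquad \lambda_{k,s}=\varepsilon_{k,s}\xi_{k,s}.$$

The $\lambda_{k,s}$ are the eigenvalues of $E_k$; let $v_{k,s}$ be corresponding orthonormal eigenvectors. Lemmas 4 and 5 now give (4) and (b).

It remains to prove (a), which is trivial if $r=n$. Let $d=n-r\ge1$ and $\psi_{k,s}=i(k,s)-s$. Then $\psi_{k,s}$ is the number of singular values of $R_k$ that exceed $\xi_{k,s}$. It suffices to prove

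$$\sum_s\max_k\psi_{k,s}\le\sum_s\psi_{\nu(s),s}. \tag{12}$$

*Step 2: a second-order condition.* On $\mathbb C^{r\times2d}$ with the Frobenius inner product, define

$$L_kZ=E_kZ-Z\widetilde R_k.$$

This operator is self-adjoint. If $y$ is an eigenvector of $\widetilde R_k$ with eigenvalue $\eta$, then $v_{k,s}y^*$ is an eigenvector of $L_k$ with eigenvalue $\lambda_{k,s}-\eta$. Regularity makes $L_k$ invertible.

Take $Z_k=[P_k\ \ Q_k]$ with $P_k,Q_k\in\mathbb C^{r\times d}$ and $\sum_kZ_k=0$. Set

$$A_k(t)=\begin{pmatrix}E_k&tQ_k\\ tP_k^*&R_k\end{pmatrix}.$$

The number $\lambda_{k,s}$ is a simple eigenvalue of $\widetilde A_k$, with eigenvector $(v_{k,s},0,v_{k,s},0)/\sqrt2$. The perturbation sends this vector to $tZ_k^*v_{k,s}/\sqrt2$, lying in the block on which $\widetilde A_k$ acts as $\widetilde R_k$. The perturbed eigenvalue is therefore

$$\lambda_{k,s}+\frac{t^2}2\,v_{k,s}^*Z_k(\lambda_{k,s}I-\widetilde R_k)^{-1}Z_k^*v_{k,s}+O(t^3).$$

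For small $t$, the sum of these eigenvalues over $k$ and $s$ is the value of $\ell$ on the spectra of the $A_k(t)$. That value is nonnegative, so

$$\sum_k\langle Z_k,L_k^{-1}Z_k\rangle\ge0\qquad\text{whenever }\sum_kZ_k=0.$$

Consequently, the negative spectral subspaces $\mathcal N_k$ of the $L_k$ form a direct sum.

*Step 3: a dimension inequality.* This count is of the kind used in geometric proofs of Horn's recursion [15]. Let $V=\mathbb C^r$, and let $V_k(\eta)$ be the span of the eigenvectors of $E_k$ with eigenvalue less than $\eta$. Then $\mathcal N_k$ is the direct sum of the spaces $\{vy^*:v\in V_k(\eta)\}$, taken over the eigenpairs $(\eta,y)$ of $\widetilde R_k$.

For a subspace $G\subset V$, intersect each $\mathcal N_k$ with the space of matrices whose columns lie in $G$. That space has dimension $2d\dim G$, so Step 2 gives

$$\sum_{k,\rho}\Big[\dim\big(G\cap V_k(\rho)\big)+\dim\big(G\cap V_k(-\rho)\big)\Big]\le2d\dim G. \tag{13}$$

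Here and below, $\rho$ ranges over the $d$ singular values of $R_k$.

Write $V_k=V_k(0)$. A nonzero vector $v$ orthogonal to all $V_k$ would satisfy $v^*E_kv>0$ for every $k$, contradicting $\sum_kE_k=0$. Since there are exactly $r$ minus signs, $\sum_k\dim V_k=r$. Hence

$$V=V_1\oplus\dots\oplus V_N.$$

*Step 4: choosing $G$.* Let $V_k'$ be the linear dual of $V_k$. Extend its elements to $V$ by zero on the other summands. Put

$$\mathcal F_k=(V/V_k)\oplus V_k'.$$

This space has a basis $b_{k,1},\dots,b_{k,r}$. If $\varepsilon_{k,s}=1$, let $b_{k,s}$ be the class of $v_{k,s}$. The remaining $b_{k,s}$ are the basis of $V_k'$ dual to the vectors $v_{k,s}$ with $\varepsilon_{k,s}=-1$. For $k\ne l$, there is a well-defined bilinear pairing of $\mathcal F_k$ with $\mathcal F_l$,

$$\big((g,\varphi),(g',\varphi')\big)\longmapsto\varphi(g')+\varphi'(g).$$

Choose $\tau(s)$ attaining $\max_k\psi_{k,s}$. For $s=r,r-1,\dots,1$, pick

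$$w_s\in\operatorname{span}(b_{\tau(s),s},\dots,b_{\tau(s),r})$$

that pairs to zero with the earlier vectors from other spaces and is outside the span of the earlier vectors from $\mathcal F_{\tau(s)}$. To see that this is possible, suppose that $a$ earlier vectors come from other spaces. The pairing conditions leave dimension at least $r-s+1-a$, while the span to be avoided has dimension $r-s-a$.

Let $S_k=\operatorname{span}\{w_s:\tau(s)=k\}$. Let $S_k^+=S_k\cap(V/V_k)$, and let $S_k^-$ be the projection of $S_k$ to $V_k'$. Define

$$G_k=\{v\in V_k:\varphi(v)=0\text{ for all }\varphi\in S_k^-\},\qquad G=\bigoplus_kG_k.$$

The pairing conditions show that $S_l^-$ annihilates $S_k^+$ for $l\ne k$. Therefore every class in $S_k^+$ has a representative in $G$, namely the one with zero $V_k$-component.

*Step 5: counting.* With annihilators taken in $V_k'$, put

$$\mathcal F_k(\rho)=\operatorname{span}\{b_{k,s}:\xi_{k,s}<\rho\}=\big(V_k(\rho)/V_k\big)\oplus V_k(-\rho)^\perp.$$

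The vector $w_s$ lies in $\mathcal F_{\tau(s)}(\rho)$ for the $\psi_{\tau(s),s}$ values of $\rho$ that exceed $\xi_{\tau(s),s}$. The chosen vectors in each $\mathcal F_k$ are independent, so

$$\sum_s\max_k\psi_{k,s}\le\sum_{k,\rho}\dim\big(S_k\cap\mathcal F_k(\rho)\big). \tag{14}$$

Project $S_k\cap\mathcal F_k(\rho)$ to $V_k'$. The kernel is $S_k^+\cap(V_k(\rho)/V_k)$. By Step 4 and the identity $G\cap V_k=G_k$, its dimension is at most

$$\dim\big(G\cap V_k(\rho)\big)-\dim G_k.$$

The image annihilates $G_k+V_k(-\rho)$. Its dimension is thus at most

$$\dim V_k-\dim V_k(-\rho)-\dim G_k+\dim\big(G\cap V_k(-\rho)\big).$$

Add these bounds and sum over $k$ and $\rho$. Since $\sum_{k,\rho}2\dim G_k=2d\dim G$, inequality (13) yields

$$\sum_{k,\rho}\dim\big(S_k\cap\mathcal F_k(\rho)\big)\le\sum_{k,\rho}\big[\dim V_k-\dim V_k(-\rho)\big]=\sum_s\psi_{\nu(s),s}.$$

Together with (14), this proves (12), and hence (a). ∎

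**Proof of Theorem 1.** At level $i$, apply (3) to an index $k$ attaining $\bar x_i$. This gives $y_{k,i}=\kappa_i$, so $\kappa=\bar y\in C_n$. Join $x$ to $y$ by a piecewise linear path $z$ in $C_n^N$ with two stages.

1. Follow $z_k(t)=x_k\wedge\big((1-t)\bar x+t\kappa\big)$ for $0\le t\le1$. Any entry with nonzero right derivative is a level maximum and is decreasing.
2. Follow the segment from $(x_k\wedge\kappa)_k$ to $y$. The level maxima stay equal to $\kappa$. Before the endpoint, every moving entry is increasing and strictly below its level maximum.

Fix $\delta>0$. The path $z+\delta e$ is regular, starts in $\Sigma_n$, and has the same properties, since $e$ is constant on each level.

Suppose that this path leaves $\Sigma_n$. Let $t_0$ be the last time up to which it stays in $\Sigma_n$. Every facet through $z(t_0)+\delta e$ is regular. By the sign rule, its functional has nonnegative right derivative along the path at $t_0$. The path is affine just after $t_0$, so these facet inequalities continue to hold for a short time. All other facet inequalities do so by continuity. This contradicts the choice of $t_0$.

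Thus $y+\delta e\in\Sigma_n$. Letting $\delta\to0$ gives $y\in\Sigma_n$. ∎

**Proof of Corollary 1.** Put $\alpha=\sigma(X)$ and $\beta=\sigma(W)$. Apply Theorem 1 with

$$x=(\alpha,\beta,\sigma(X+W)),\qquad y=(\alpha,\beta,\gamma),\qquad\kappa=\alpha\vee\beta\vee\gamma.$$

We have $\kappa\le\bar x$, and (3) is clear for the first two spectra. For the third, either $\gamma_i\ge\sigma_i(X+W)$ or $\gamma_i=\kappa_i$, so (3) holds again.

We obtain $X',W'$ with spectra $\alpha,\beta$ and with $\sigma(X'+W')=\gamma$. A common unitary equivalence turns $X'$ into $X$, and it turns $W'$ into a matrix of the form $UWV$. ∎

**Proof of Proposition 1.** Let $a\ge b>0$; the other order is treated symmetrically.

Suppose that $\phi(a,b)>a$. Take $X=\operatorname{diag}(a,0)$ and $W=\operatorname{diag}(0,b)$. Then $\gamma=(a+\eta,b)$ would be attainable for small $\eta>0$. This violates the triangle inequality for the nuclear norm.

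Suppose that $\phi(a,b)<a$. Take $X=aI$ and $W=\operatorname{diag}(0,-b)$. Then $\gamma=(a-\eta,a-b)$ would be attainable for small $\eta>0$. But $UWV$ has a nontrivial kernel, so $\sigma_1(X+UWV)\ge a$. ∎

**Proof of Theorem 3.** For $\lambda>0$, let $\kappa_i(\lambda)\in[0,\infty]$ be the length of the interval $\{u>0:w_i(u)>\lambda\}$. It is nonincreasing in $i$, and Tonelli's theorem gives

$$f_i(t)=\int_0^\infty\min\big(t,\kappa_i(\lambda)\big)\,d\lambda.$$

This is an index-dependent version of the decomposition used in [6]. Theorem 1, with cap $\kappa(\lambda)\wedge\bar x$, shows that $(x_k\wedge\kappa(\lambda))_k\in\Sigma_n$. A closed convex cone contains the integral of these arrays, which is $(F(x_k))_k$.

For $N=3$, we obtain matrices $X',W'$ such that $X'$, $W'$ and $X'+W'$ have spectra $a$, $b$ and $c$. Mirsky's inequality $\Phi(\sigma(A)-\sigma(B))\le\Phi(\sigma(A-B))$ [16], applied to $X'$ and $-W'$, gives (6). Inequality (7) follows from Lemma 2 and the identity

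$$a_i+b_i+c_i-2\max(a_i,b_i,c_i)=\min(a_i,b_i)-|c_i-\max(a_i,b_i)|.\qquad∎$$

**Proof of Proposition 2.** Let $\mathcal K$ consist of the families of concave functions $f_1\ge\dots\ge f_n\ge0$ that vanish at zero and have the stated property. It contains the identity and is closed under sums and pointwise limits.

Following a member of $\mathcal K$ by a rank truncation stays in $\mathcal K$, because each $f_i(t)/t$ is nonincreasing. The same holds for a common concave function $h$. Indeed, wherever $f_i>f_{i+1}$,

$$\frac{h(f_i)-h(f_{i+1})}{t}=\frac{h(f_i)-h(f_{i+1})}{f_i-f_{i+1}}\cdot\frac{f_i-f_{i+1}}{t},$$

and both factors are nonnegative and nonincreasing. If $f_i$ and $f_{i+1}$ agree at some $t>0$, they agree from then on.

The maps $T$ with $T\circ\mathcal K\subset\mathcal K$ therefore include both kinds of generators. They are closed under sums, compositions and pointwise limits. Composing such a map with the identity shows that it belongs to $\mathcal K$. ∎

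**Proof of Corollary 2.** We use the argument of [3], with (6) in place of (2). Let $W\in\ker\mathcal A$ satisfy $\Psi_F(X_0+W)\le\Psi_F(X_0)$. Put $a=F(\sigma(X_0))$ and $b=F(\sigma(W))$. By (6),

$$\sum_ia_i\ge\sum_i|a_i-b_i|\ge\sum_{i\le r}(a_i-b_i)+\sum_{i>r}(b_i-a_i).$$

Hence

$$\sum_{i>r}b_i-\sum_{i\le r}b_i\le2\sum_{i>r}a_i.$$

If $\operatorname{rank}X_0\le r$, the right side is zero, and (8) forces $W=0$. Under the second hypothesis, the left side is at least $\frac{1-\theta}{1+\theta}\sum_ib_i$, which gives the error bound. ∎

## 4. Conclusion

The singular values of a matrix sum can be deformed independently at each index: subject to sorting, one may lower the largest values and raise the others toward them. The reason is an order structure shared by all regular facets of the singular Horn cone. It follows that the attainable spectra of a sum contain the sorted part of the box between any one of them and the entrywise maximum of the summands' spectra. It also follows that every universally valid relation among these spectra survives a sorted concave transformation, which extends the null space guarantee for Schatten-$p$ minimization to index-dependent penalties.
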